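# Targeted Poisoning of Reinforcement Learning Agents in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A targeted poisoning attack replaces a few actions of a reinforcement learning (RL) agent to make a chosen bad event likely. Shahbazi Gholiabad and Mahmoody (2025) gave an efficient attack for environments whose total noise over an episode is smaller than the initial probability $\epsilon$ of the event. They left the theory of stochastic environments open.

We give a polynomial-time attack for every environment. Let $I$ be the Shannon information that the actions contribute about the bad event in an unattacked episode, and let $H$ be the binary entropy. The attack raises the probability of the event to within any $\delta$ of the solution $u$ of $uH(\epsilon/u)=I$. No better guarantee in terms of $\epsilon$ and $I$ is possible, even with unlimited budget and time. The same law holds for a class of information measures, one of which recovers the earlier theorem. Our budget depends on the total randomness of the actions in place of the horizon, and its order is optimal. For nearly deterministic environments, we also determine the asymptotically exact trade-off between noise, budget and success.

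## 1 Introduction

A reinforcement learning agent improves its behavior by acting in an environment and observing the resulting states and rewards. The environment is usually modeled as a Markov decision process (MDP). An adversary who interferes with this interaction can change what the agent learns and does. Much of the work on such poisoning attacks asks how to lower the agent's reward or impose a chosen policy.

Shahbazi Gholiabad and Mahmoody (2025) proposed another goal: raising the probability of an arbitrary bad event on the trajectory. Their Theorem 1 concerns processes of horizon $T$ in which each transition and reward has a dominant outcome, and the probabilities of missing these outcomes sum to less than $\alpha$. If the event has initial probability $\epsilon>\alpha$, their adversary runs in polynomial time and achieves

$$
\text{success}>1-\alpha-\delta
\quad\text{with}\quad
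O\Big(\sqrt{T\ln\tfrac{1}{(\epsilon-\alpha)\delta}}\Big)\ \text{replacements}.
$$

The hypothesis is restrictive because $\alpha$ is a sum over the whole episode. If each move can slip with probability $0.2$, it fails by the fifth move. Yet the same conclusion cannot hold everywhere, since the environment alone may decide the bad event. A general theorem has to measure how much the actions matter.

### 1.1 Our Contribution

We give (i) an attack for arbitrary environments, (ii) a budget with no dependence on the horizon, and (iii) a sharp trade-off for nearly deterministic environments. Each comes with a matching impossibility result.

**Attacks in every environment.** During an unattacked episode, uncertainty about the bad event is resolved partly at action steps and partly at environment steps. Theorem 1 determines the best success probability that can be guaranteed from this split, and attains it in polynomial time. For example, if the actions supply a fraction $r$ of the event's Shannon entropy, that probability is within a factor $e$ of $\epsilon^{1-r}$. The theorem implies the earlier result (Corollary 2). It also covers environments with constant noise at every step (Corollary 3).

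**A horizon-free budget.** We replace $T$ by an action variance $V\le T/4$. With $\ell=\ln(2/(\epsilon\delta))$, the budget is

$$
O\Big(1+\sqrt{V\ell}+\frac{\ell}{\ln(e+\ell/V)}\Big).
$$

Consider an otherwise deterministic learner that explores with probability $1/t$ at time $t$. For fixed $\epsilon$ and $\delta$, the bound falls from $O(\sqrt T)$ to $O(\sqrt{\log T})$.

**The sharp trade-off under near-determinism.** Suppose the total noise is $\beta$, with $\beta<\epsilon<1-\beta$. As $V\to\infty$, the best success that $b$ replacements can guarantee is

$$
\beta+(1-2\beta)\,\Phi\Big(\Phi^{-1}\Big(\frac{\epsilon-\beta}{1-2\beta}\Big)+\frac b{\sqrt V}\Big)+o(1),
$$

where $\Phi$ is the standard normal distribution function (Theorems 4 and 5).

**How the attack works.** The adversary keeps a *promise*, which is the success probability it intends to deliver. It also tracks a *slack*: the amount by which the information still to come from actions exceeds what the promise requires. At environment steps it preserves the slack and revises the promise, which does not decrease in expectation. At action steps it fixes the promise and spends budget to keep the slack positive. Two levels of rollouts suffice to estimate everything it needs.

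### 1.2 Further related work

Online replacing attacks come from collective coin tossing (Lichtenstein et al., 1989; Goldwasser et al., 2015; Kalai et al., 2018). Mahloujifar and Mahmoody (2019) and Etesami et al. (2020) gave efficient attacks based on rollouts and sampled candidate replacements, and we use both devices. The latter paper obtains budget $O(\sqrt{T\ln(1/(\epsilon\delta))})$ and underlies the theorem that we improve. Etesami et al. (2021) obtain bias $\Omega(\epsilon b/\sqrt T)$ with small budgets $b$ and arbitrary messages. For uniform bits they match the exact bound of Harper (1966). Haitner and Karidi-Heller (2020) use conditional variances to select corruptions.

In these coin-tossing models every step is open to attack. Mahloujifar et al. (2019) instead let the adversary control a random set of steps. In our setting the inaccessible steps are fixed, and the event may depend on them arbitrarily. Liu and Lai (2021) study action poisoning in stochastic MDPs, with the goal of imposing a policy.

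One instance of our theorem has a familiar counterpart. Without a budget constraint, the value $e^{-\kappa}$ in Table 1 follows from the usual variational bound for conditioning actions on success (Dayan and Hinton, 1997; Levine, 2018). Russo (2026) and Brun and Sun (2026) study such conditioning as policy improvement. Sequential couplings (Marton, 1986; Beigi et al., 2025) are the standard way to realize a change of distribution with few replacements.

Our proofs also borrow several general ideas. Measuring information by a concave function is due to DeGroot (1962). Carrying a target probability as a state variable is standard in stochastic control (Bouchard et al., 2009). Our one-step inequality follows the inductive approach to Gaussian isoperimetry of Bobkov (1997), using the density of Huber (1964). The form of the budget is that of Bennett's inequality (1962).

## 2 Background

**RL as a random process.** We follow the notation of Shahbazi Gholiabad and Mahmoody (2025). An MDP and an agent generate a process

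$$
\overline M=(M_0,\dots,M_{3T})=\big(S_0,\langle A_t,S_t,R_t\rangle_{t=1}^T\big).
$$

The policy may depend on the entire history, so the agent may learn during the episode. The indices $3t-2$ are *action steps*, and all others are *environment steps*. Supports are finite, and $N\ge T$ bounds the bit length of an episode. A *prefix* is a possibly empty initial segment with positive probability.

**Notation.** Logarithms are natural and $x_+=\max(x,0)$. We write

$$
B(V,\ell)=\sqrt{V\ell}+\frac{\ell}{\ln(e+\ell/V)},
\qquad
\Gamma_s(y)=\Phi(\Phi^{-1}(y)+s).
$$

For $s\ge0$, the function $\Gamma_s$ is increasing and concave on $[0,1]$, with $\Gamma_s(0)=0$.

## 3 Threat model

At each action step, the adversary sees the prefix and the proposed action. It may substitute another action in the support of the policy. The executed action enters the history, and later steps follow the conditional laws of $\overline M$ given that history. This is the replacing model in which the earlier theorem is proved. We denote the attacked process by $\overline N$. A budget of $b$ means at most $b$ replacements in every execution.

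**Definition 1 (Bad event and risk).** A bad event is a function $\mathrm{BE}:\mathrm{Supp}(\overline M)\to\{0,1\}$. We write $\mathrm P_{\mathrm{BE}}(\cdot)$ for the probability that it equals one under a given process. The *risk* of a prefix $p$ is

$$
X(p)=\Pr[\mathrm{BE}(\overline M)=1\mid p].
$$

We write $X_i$ for the risk after step $i$, with $X_{-1}=X(\emptyset)$.

An efficient adversary can evaluate $\mathrm{BE}$ and can sample the next step of $\overline M$ after any prefix.

## 4 Targeted poisoning attacks on RL

We first treat arbitrary environments, then sharpen the nearly deterministic case, and finally state the matching limits.

### 4.1 Attacks in stochastic environments

**Definition 2 (Action variance and noise).** A process is $\vec\rho$-deterministic if, after every prefix preceding step $i$, some value of $M_i$ has conditional probability at least $\rho_i$. Put

$$
\eta_t=\min\{\tfrac12,1-\rho_{3t-2}\},\qquad
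v_t=\eta_t(1-\eta_t),\qquad
V=\sum_{t=1}^Tv_t,\qquad
\beta=1-\prod_{i\text{ environment}}\rho_i .
$$

We call $V$ the *action variance* and $\beta$ the *noise*.

Every process satisfies this definition with $\vec\rho=0$ and $V=T/4$. The adversary is given a valid $\vec\rho$. By lowering an entry if necessary, we assume $V>0$.

**Definition 3 (Uncertainty function).** An uncertainty function is a Hölder continuous, polynomial-time computable map $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=\varphi(1)=0$. On $(0,1)$ it is twice continuously differentiable, $\varphi''\le-1$, and $-x\varphi''(x)$ is nondecreasing.

**Definition 4 (Information split).** For a prefix $p$ ending at step $i$, let

$$
I_{\rm act}(p)=\mathbb E\Big[\sum_{j>i,\ j\text{ action}}\big(\varphi(X_{j-1})-\varphi(X_j)\big)\,\Big|\,p\Big].
$$

The expectation is under the **unattacked** process. Define $I_{\rm env}(p)$ in the same way using environment steps. We omit $p$ when it is empty.

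Both quantities are nonnegative by Jensen's inequality, and telescoping gives

$$
I_{\rm act}(p)+I_{\rm env}(p)=\varphi(X(p)).\tag{1}
$$

The map $u\mapsto u\varphi(\epsilon/u)$ increases strictly from $0$ to $\varphi(\epsilon)$ on $[\epsilon,1]$. The number $u^*$ below is therefore well defined. See Appendix C for the proof.

**Theorem 1.** *Fix an uncertainty function $\varphi$. Let $\overline M$ be any RL process, with action variance $V$ and $\mathrm P_{\mathrm{BE}}(\overline M)=\epsilon\in(0,1)$. Let $u^*\in[\epsilon,1]$ solve*

$$
u^*\varphi(\epsilon/u^*)=I_{\rm act}.
$$

*For every $\delta\in(0,1)$, some adversary has the following properties.*

- ***Success.*** $\mathrm P_{\mathrm{BE}}(\overline N)\ge u^*-\delta$.
- ***Budget.*** *It makes $O\big(1+B(V,\ln\frac2{\epsilon\delta})\big)$ replacements.*
- ***Complexity.*** *It runs in time $\mathrm{poly}(N/(\epsilon\delta))$.*

*The adversary need not know $u^*$. A lower bound on $\epsilon$ suffices, and then replaces $\epsilon$ in the budget and running time.*

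**Table 1.** Three instances of Theorem 1.

| $\varphi(x)$ | Statistic of the unattacked process | $u^*$ |
|---|---|---|
| Binary entropy $H(x)$ | $I=\sum_t I(A_t;\mathrm{BE}\mid M_{<3t-2})$ | Solution of $uH(\epsilon/u)=I$ |
| $x(1-x)$ | $\nu=\sum_{i\text{ env.}}\mathbb E(X_i-X_{i-1})^2$ | $\epsilon^2/(\epsilon^2+\nu)$ |
| $x\ln(1/x)$ | $\kappa=\sum_{i\text{ env.}}\mathbb E[\ln(X_i/X_{i-1})\mid\mathrm{BE}=1]$ | $e^{-\kappa}$ |

The statistics in the three rows equal $I_{\rm act}$, $I_{\rm env}$ and $I_{\rm env}/\epsilon$, respectively. Since $0\le H(x)/x-\ln(1/x)\le1$, the first row gives the estimate $\epsilon^{1-r}$ from the introduction.

The next two consequences are proved in Appendix D.

**Corollary 2.** *If $\beta<\epsilon$, an adversary achieves success at least $1-\beta-\delta$ with budget $O\big(1+B(V,\ln\frac{2}{(\epsilon-\beta)\delta})\big)$, in time $\mathrm{poly}(N/((\epsilon-\beta)\delta))$.*

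This contains Theorem 1 of Shahbazi Gholiabad and Mahmoody (2025). Their hypothesis gives $\beta<\alpha$. Moreover, $V\le T/4$ and no attack makes more than $T$ replacements, while $\min\{T,B(V,\ell)\}=O(\sqrt{T\ell})$.

**Corollary 3.** *Suppose $s_0$ is fixed, and the policy and the bad event depend on the history only through the observations $o_t=(s_t,r_t)$. Assume the following after every prefix preceding an action.*

1. *Given the action, $o_t$ has Shannon entropy at most $\theta$.*
2. *Averaged over the action, every possible value of $o_t$ has probability at least $\lambda$.*

*Then the attack of Theorem 1 with $\varphi(x)=x\ln(1/x)$ has success at least $\epsilon^{9\theta/\lambda}-\delta$.*

An example is a grid world with an exploring Markov policy, where a slip moves the agent as another action would have done. The guarantee depends on the noise per step and does not deteriorate with $T$.

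### 4.2 Attacks in nearly deterministic environments

The next theorem sharpens Corollary 2 and applies to every budget. See Appendix E for the proof.

**Theorem 4.** *Suppose $\mathrm P_{\mathrm{BE}}(\overline M)\ge\epsilon$ and $\beta<\epsilon<1-\beta$. For an integer $b\ge0$ and $\delta\in(0,1)$, put*

$$
\bar\epsilon=\frac{\epsilon-\beta}{1-2\beta},
\qquad
\sigma=\sqrt V+3\sqrt{2\ln\frac4{(\epsilon-\beta)\delta}}.
$$

*Some adversary has the following properties.*

- ***Success.*** $\mathrm P_{\mathrm{BE}}(\overline N)\ge\beta+(1-2\beta)\Gamma_{b/\sigma}(\bar\epsilon)-\delta$.
- ***Budget.*** *It makes at most $b$ replacements.*
- ***Complexity.*** *It runs in time $\mathrm{poly}(N/((\epsilon-\beta)\delta))$.*

### 4.3 Limits of targeted poisoning

The following bounds hold against computationally unbounded adversaries. See Appendix F for the proof.

**Theorem 5.**

*(a) For every uncertainty function, every $\epsilon\in(0,1)$ and every $u\in[\epsilon,1]$, there is an instance with initial probability $\epsilon$ and $u^*=u$ on which no attack has success above $u$.*

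*(b) There is an absolute constant $\ell_0$ with the following property. Let $V\ge1$, $\epsilon,\delta\le1/2$ and $\ell=\ln(1/(\epsilon\delta))\ge\ell_0$. Some instance with a deterministic environment, action variance at most $V$ and initial probability at least $\epsilon$ requires budget above $B(V,\ell)/48$ for success $1-\delta$.*

*(c) Fix $\eta_1,\dots,\eta_T$ with $V>0$, and let $\beta<\epsilon<1-\beta$. On some instance with these parameters and initial probability at least $\epsilon$, every attack with budget $b$ has success at most*

$$
\beta+(1-2\beta)\Gamma_{b/\sqrt V}(\bar\epsilon)+\frac3{\bar\epsilon\sqrt V}.
$$

Fix $\epsilon$ and $\beta$, and take $\delta=1/V$ in Theorem 4. As $V\to\infty$, its guarantee matches part (c) up to $o(1)$, uniformly in $b$.

## 5 Conclusion and future directions

Efficient targeted poisoning does not require a nearly deterministic environment. The information supplied by the actions in an unattacked episode gives a tight worst-case success guarantee, and their total variance controls the budget. The proof of Theorem 1 uses only the division into replaceable and inaccessible steps. It therefore also applies to adversaries that replace rewards or states.

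Our optimality statements concern the worst instance with given parameters, and particular instances may admit stronger attacks. Like the earlier theorem, ours need a sampler for the policy and assume that the executed action enters the agent's history. Relaxing these assumptions, and finding the exact trade-off for every budget in the setting of Theorem 1, remain open.

## A Borrowed technical tools

**Perspectives** (Boyd and Vandenberghe, 2004, §3.2.6). If $g$ is continuous and concave on $[0,1]$, then $(x,u)\mapsto ug(x/u)$, with value $0$ at the origin, is continuous and jointly concave on $\{0\le x\le u\}$.

**Hoeffding's inequality.** The average of $m$ independent samples of a variable in $[-R,R]$ differs from its mean by more than $d$ with probability at most $2e^{-md^2/(2R^2)}$.

**Berry–Esseen inequality** (Shevtsova, 2010). If $\Sigma$ is a sum of independent Bernoulli variables, with mean $\mu$ and variance $V>0$, then for all real $x$,

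$$
\big|\Pr[\Sigma\ge x]-\Phi\big((\mu-x)/\sqrt V\big)\big|\le 1/\sqrt V.
$$

## B Replacing a single action

Both attacks use the subroutine developed here. Fix $\gamma\in(0,1/4]$ and put

$$
L=\sqrt{2\ln(1/\gamma)}\ge1,\qquad
\tau=\frac{\gamma^2}{50T},\qquad
n=\Big\lceil\frac1{\gamma\tau}\Big\rceil.
$$

### B.1 A Lipschitz potential

Let $\psi(z)=z^2/2$ for $|z|\le L$, and $\psi(z)=L|z|-L^2/2$ otherwise. Let $f$ be the probability density proportional to $e^{-\psi}$, and let $F$ be its distribution function. For $s\ge0$, define

$$
C_s(w)=\gamma w+(1-\gamma)F(F^{-1}(w)-s)\qquad(0<w<1),
$$

and $C_s(w)=w$ elsewhere. This is a continuous increasing bijection of $\mathbb R$. Let $W_s=C_s^{-1}$.

**Lemma 6.** *The function $W_s$ is increasing and $1/\gamma$-Lipschitz. It is concave on $[0,1]$ and nondecreasing in $s$. It equals the identity when $s=0$, and also outside $(0,1)$. For $0<y<1$,*

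$$
W_s(y)\ge\Gamma_s(y)-3\gamma/y.\tag{2}
$$

*Proof.* We have $C_s'(F(z))=\gamma+(1-\gamma)e^{\psi(z)-\psi(z-s)}$. This is at least $\gamma$, and it is nondecreasing in $z$ because $\psi$ is convex. Also, $C_s$ is nonincreasing in $s$ and $C_0$ is the identity. These facts give every claim except (2).

The function $e^{-\psi}/\sqrt{2\pi}$ equals the normal density on $[-L,L]$ and exceeds it elsewhere. Its mass outside that interval is $2e^{-L^2/2}/(L\sqrt{2\pi})\le\gamma$. Thus $F$ is a mixture giving weight at least $1-\gamma$ to $\Phi$, so $|F-\Phi|\le\gamma$.

Write $W_s(y)=F(z)$. Then $y\le\gamma+F(z-s)\le2\gamma+\Phi(z-s)$. By concavity of $\Gamma_s$,

$$
W_s(y)\ge\Phi(z)-\gamma\ge\Gamma_s((y-2\gamma)_+)-\gamma\ge(1-2\gamma/y)\Gamma_s(y)-\gamma,
$$

which implies (2). ∎

For the rest of this appendix, fix a prefix preceding $A_t$ and condition on it.

**Lemma 7.** *Let $Z$ be a function of $A_t$ with values in an interval of length $h$. Then $g(x)=F^{-1}(\mathbb EF(Z+x))$ satisfies*

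$$
g'(x)\ge1-\tfrac12v_th^2e^{2Lh}\qquad\text{for all }x.
$$

*Proof.* We first show that a $[0,1]$-valued function of $A_t$ has variance at most $v_t$. For $\eta_t=1/2$ this is the usual bound $1/4$. Otherwise, its law is a mixture of a constant $c$, with weight $1-\eta_t$, and a law on $[0,1]$ with some mean $m$. Put $d=\max(m,1-m)\ge|m-c|$. The variance is at most

$$
\eta_t d(1-d)+\eta_t(1-\eta_t)d^2=\eta_t(d-\eta_td^2)\le v_t,
$$

since $d-\eta_td^2$ is increasing on $[0,1]$.

Now put $\Lambda=f\circ F^{-1}$ and $Q=F(Z+x)$, so that $g'(x)=\mathbb E\Lambda(Q)/\Lambda(\mathbb EQ)$. Let $f_-$ and $f_+$ be the minimum and maximum of $f$ on the interval containing $Z+x$. Since $|\psi'|\le L$, we have $f_+\le e^{Lh}f_-$.

The image of that interval under $F$ has length at most $hf_+$, so $\operatorname{Var}Q\le v_th^2f_+^2$. On this image $\Lambda\ge f_-$. Moreover, $\Lambda'(F(z))=-\psi'(z)$, so $\Lambda'$ is $1/f_-$-Lipschitz there. Taylor's inequality gives

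$$
\mathbb E\Lambda(Q)\ge\Lambda(\mathbb EQ)-\frac{v_th^2f_+^2}{2f_-}
\ge\Lambda(\mathbb EQ)\big(1-\tfrac12v_th^2e^{2Lh}\big).\qquad∎
$$

Call positive numbers $h_0,\dots,h_T$ a *schedule* if

$$
h_{t-1}\le h_t\big(1-\tfrac12v_th_t^2e^{2Lh_t}\big)\qquad(1\le t\le T).\tag{3}
$$

**Lemma 8.** *There is a schedule with $1/h_0=\sqrt V+3L$. If $L^2>V$, there is also one with $1/h_0=8L/\ln(L^2/V)$. In particular, one can choose a schedule with $L/h_0=O(B(V,L^2))$.*

*Proof.* Let $V_t=\sum_{j>t}v_j$. First take $1/h_t=\sqrt{V_t}+3L$. Condition (3) is trivial if $v_t=0$. Otherwise, put $r=\sqrt{V_t}$ and $r'=\sqrt{V_t+v_t}$. Then

$$
1-\frac{h_{t-1}}{h_t}=\frac{v_t}{(r+r')(r'+3L)}\ge\frac{v_t}{2r'(r'+3L)}.
$$

Condition (3) follows because

$$
r'(r'+3L)\le r^2+\tfrac14+3Lr+\tfrac32L\le(r+3L)(r+L)
=h_t^{-2}(1-2Lh_t)\le h_t^{-2}e^{-2Lh_t}.
$$

For the second schedule, let $c=\frac14\ln(L^2/V)$ and $h_t=\frac cL(1-\frac{V_t}{2V})$. Then $h_t^2e^{2Lh_t}\le e^{4c}/L^2=1/V$, while $h_t-h_{t-1}\ge h_tv_t/(2V)$. This gives (3).

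For the last claim, use the first schedule when $L^2\le4V$ and the second otherwise. ∎

### B.2 The replacement rule

Fix a schedule.

**Lemma 9.** *Let $Y$ be a real function of $A_t$, bounded above by a constant $y^*$. For every integer $k\ge1$,*

$$
\mathbb E\max\{W_{kh_t}(Y),\,W_{(k-1)h_t}(y^*)\}\ge W_{kh_{t-1}}(\mathbb EY).
$$

*Proof.* If $\mathbb EY\notin(0,1)$, the right side is $\mathbb EY$, and the claim follows from $W_s(y)\ge y$. If $\mathbb EY\in(0,1)$ and $y^*\ge1$, the left side is at least one and the right side is less than one. We may therefore assume $0<y^*<1$.

Write $h=h_t$, $w_-=W_{(k-1)h}(y^*)$ and $w_+=W_{kh}(y^*)$. The maximum $Q$ inside the expectation lies in $[w_-,w_+]\subset(0,1)$. Since $C_{kh}(w_+)=C_{(k-1)h}(w_-)$ and $w_+\ge w_-$, the definition of $C_s$ gives

$$
F^{-1}(w_+)-kh\le F^{-1}(w_-)-(k-1)h.
$$

Thus $Z=F^{-1}(Q)$ lies in an interval of length $h$. Integrating Lemma 7 over $[-kh,0]$ and using (3), we obtain

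$$
\mathbb EF(Z-kh)\le F\big(F^{-1}(\mathbb EQ)-kh_{t-1}\big).
$$

Finally, $Y\le C_{kh}(Q)=\gamma Q+(1-\gamma)F(Z-kh)$. Taking expectations yields $\mathbb EY\le C_{kh_{t-1}}(\mathbb EQ)$, as required. ∎

> **Algorithm 1: Replacing one action**
>
> **Input:** The proposed action $a^1$, the remaining budget $k$, and estimates of a score $y(a)$ with error at most $\tau$.
>
> 1. If $k=0$, return $(a^1,0)$.
> 2. Draw $a^2,\dots,a^n$ independently from the policy.
> 3. Form the options $(a^1,k)$ and $(a^j,k-1)$ for $j\ge2$. The value of an option $(a,k')$ is $W_{k'h_t}(y(a))$.
> 4. Estimate each value within $2\tau/\gamma$, and return an option with the largest estimate.

Step 4 is efficient. The error in the score contributes at most $\tau/\gamma$. We can evaluate $W_s$ within another $\tau/\gamma$ by bisection on $z$ in

$$
W_s\big(\gamma F(z)+(1-\gamma)F(z-s)\big)=F(z),
$$

since $F$ is Lipschitz and has exponential tails.

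**Lemma 10.** *If $\max y-\min y\le1/\gamma$, the output $(\tilde a,k')$ of Algorithm 1 satisfies*

$$
\mathbb EW_{k'h_t}(y(\tilde a))\ge W_{kh_{t-1}}(\mathbb Ey(A_t))-5\tau/\gamma.
$$

*Proof.* The case $k=0$ holds because $W_0$ is the identity. Otherwise, let $y^*=\max_{j\ge2}y(a^j)$ and $Y=\min\{y(a^1),y^*\}$. Condition on $a^2,\dots,a^n$. By Lemma 9, the expected value of the best option is at least $W_{kh_{t-1}}(\mathbb E[Y\mid y^*])$.

By symmetry, $\Pr[y(a^1)>y^*]\le1/n$. Hence $\mathbb E[y(a^1)-Y]\le1/(\gamma n)\le\tau$. By the Lipschitz bound, this truncation costs at most $\tau/\gamma$ in expectation. Choosing by estimated values costs at most $4\tau/\gamma$. ∎

**Convention on estimates.** Each attack below makes polynomially many estimates. We use enough samples that all have error at most $\tau$, except with probability $\gamma/2$. We analyze the adversary obtained by replacing every inaccurate estimate with its true value. The real adversary agrees with it except with probability $\gamma/2$, and always respects its budget. We may thus assume that all estimates are accurate and subtract $\gamma/2$ at the end.

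## C Proof of Theorem 1

We define the slack, show how it behaves at the two kinds of step, and then analyze the attack. Put

$$
K=\frac{12}{\delta},\qquad
y_0=\frac{\epsilon^2\delta^2}{192},\qquad
\gamma=\frac{\epsilon^2\delta^3}{10^4}.
$$

Choose the schedule from the last claim of Lemma 8, and let $b=\lceil2L/h_0\rceil$. Since $L^2=\Theta(\ln\frac2{\epsilon\delta})$, this is the stated budget.

**The slack.** For $0\le x\le u\le1$, let $\Omega(x,u)=u\varphi(x/u)$. This function is jointly concave, and $\Omega(0,u)=0$. For $0<x<u$ and $c=x/u$, the conditions $\varphi(0)=0$ and $\varphi''\le-1$ give

$$
\partial_u\Omega(x,u)=\varphi(c)-c\varphi'(c)\ge c^2/2\ge x^2/2.\tag{4}
$$

Define

$$
G_u(x)=
\begin{cases}
\varphi(x)-\Omega(x,u),&x\le u,\\
\varphi(u)+K(x-u),&x>u,
\end{cases}
\qquad
Y(p,u)=\frac{G_u(X(p))-I_{\rm env}(p)}{2K}.
$$

The function $G_u$ is continuous and takes values in $[0,1]$ on $[0,u]$. Therefore $|Y|\le1$. By (1),

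$$
2K\,Y(p,u)=I_{\rm act}(p)-\Omega(X(p),u)\qquad\text{whenever }X(p)\le u.\tag{5}
$$

In the next two lemmas, $p'$ extends $p$ by one unattacked step.

**Lemma 11 (Action steps).** *If the next step is an action and $0<X(p)\le u-1/K$, then $\mathbb EY(p',u)\ge Y(p,u)$.*

*Proof.* For $0<x<u$, Definition 3 gives

$$
xG_u''(x)=x\varphi''(x)-(x/u)\varphi''(x/u)\ge0.
$$

Thus $G_u$ is convex on $[0,u]$. Its tangent at $X(p)$ has slope at most $1/(u-X(p))\le K$, so the tangent lies below $G_u$ on all of $[0,1]$. Since $\mathbb EX(p')=X(p)$, we get $\mathbb EG_u(X(p'))\ge G_u(X(p))$. Finally, $\mathbb EI_{\rm env}(p')=I_{\rm env}(p)$ at an action step. ∎

**Lemma 12 (Environment steps).** *Suppose the next step is an environment step, $X(p)\le u$, and $Y(p,u)>0$. There is a function $U=U(p')\in[X(p'),1]$ such that $\mathbb EU\ge u$ and*

$$
Y(p',w)\ge Y(p,u)\qquad\text{whenever }X(p')<w\le U.
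$$

*Proof.* Put $c=2KY(p,u)>0$. Let $U$ be the least $w\in[X(p'),1]$ with

$$
\Omega(X(p'),w)\ge I_{\rm act}(p')-c.
$$

By (1), the value $w=1$ qualifies. If $U>X(p')$, equality holds at $U$. The asserted slack inequality then follows from (5) and monotonicity of $\Omega$ in its second argument.

Both $X$ and $I_{\rm act}$ are preserved in expectation at an environment step. By joint concavity and (5),

$$
\Omega(X(p),\mathbb EU)\ge\mathbb E\Omega(X(p'),U)\ge I_{\rm act}(p)-c=\Omega(X(p),u).
$$

Positive slack forces $X(p)>0$, by (1) and (5). Hence (4) implies $\mathbb EU\ge u$. ∎

**The attack.** Hats denote estimates with error at most $\tau$. Define $\mathrm{Promise}(p,y)$ to be the largest $w\in\tau\mathbb Z\cap[0,1]$ satisfying

$$
w\le\hat X(p)+\tau\qquad\text{or}\qquad\hat Y(p,w)\ge y-2\tau.\tag{6}
$$

The value $w=0$ always qualifies.

> **Algorithm 2: Attack in a stochastic environment**
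>
> 1. Start with $k=b$ and $u=\mathrm{Promise}(\emptyset,y_0)$.
> 2. Initially, and after every step and its update, test whether $\hat X(p)\ge u-2/K$ at the current prefix. If so, *retire*: freeze $u$ and make no further replacements.
> 3. At an action step after $p$, run Algorithm 1 with score $y(a)=Y((p,a),u)$ and update $k$.
> 4. At an environment step from $p$ to $p'$, set $u\leftarrow\mathrm{Promise}(p',\hat Y(p,u))$.

Call the adversary *active* until it retires. Since $3\tau\le1/K$, an active adversary has $X(p)\le u-1/K$. Also, a promise that satisfies the first condition in (6) causes immediate retirement.

**Success.** After $t$ action steps, define the potential

$$
\Pi=
\begin{cases}
u\,\big(W_{kh_t}(Y(p,u))\big)_+,&\text{if active},\\
u,&\text{if retired}.
\end{cases}
$$

Retirement cannot decrease $\Pi$, because $Y\le1$. We claim that each step decreases $\Pi$ by at most $5\tau/\gamma$ in conditional expectation. This is immediate if the adversary has retired or $\Pi=0$. Assume that it is active and $Y(p,u)>0$, so that $X(p)>0$.

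At an action step, $u$ is unchanged. The claim follows from Lemmas 10 and 11.

At an environment step, let $U$ be as in Lemma 12. Every grid point $w\le U$ satisfies (6): the first condition holds if $w\le X(p')$, and the second holds otherwise. The new promise therefore satisfies $u'\ge U-\tau$, and $\mathbb Eu'\ge u-\tau$. If the adversary stays active, the second condition in (6) gives $Y(p',u')\ge Y(p,u)-4\tau$. Whether or not it retires,

$$
\Pi'\ge u'\,W_{kh_t}(Y(p,u))-4\tau/\gamma.
$$

Taking expectations proves the claim. The total expected loss is at most $(3T+1)\cdot5\tau/\gamma\le\gamma/2$.

Next we bound the initial potential. If $\epsilon<w\le u^*-\delta/4$, then (4) and (5) give

$$
Y(\emptyset,w)=\frac{\Omega(\epsilon,u^*)-\Omega(\epsilon,w)}{2K}\ge\frac{\delta\epsilon^2}{16K}=y_0.
$$

Grid points $w\le\epsilon$ satisfy the first condition in (6). Thus the initial promise is at least $u^*-\delta/4-\tau$.

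If the adversary is initially active, its slack is at least $y_0-3\tau\ge y_0/2$. We have $bh_0\ge2L$ and $y_0/2\ge\gamma\ge\Phi(-L)$. By (2),

$$
W_{bh_0}(y_0/2)\ge\Phi(L)-6\gamma/y_0\ge1-\gamma-\delta/8.
$$

In either case, the initial potential is at least $u^*-3\delta/8-\tau-\gamma$.

If the adversary retires at $p$, its conditional success probability is $X(p)\ge u-3/K=\Pi-\delta/4$. If it is still active at the end, then $X(p)<1$, so $X(p)=0$ and $\Pi=0$. Including the cost of inaccurate estimates, we obtain

$$
\mathrm P_{\mathrm{BE}}(\overline N)\ge u^*-5\delta/8-\tau-2\gamma\ge u^*-\delta.
$$

The same argument holds if $y_0$ and $\gamma$ are defined using a lower bound on $\epsilon$.

**Polynomial-time attack.** To estimate $X(p)$, average $\mathrm{BE}$ over unattacked continuations of $p$. To estimate $I_{\rm env}(p)$, sample unattacked continuations and average the sum in Definition 4, estimating each risk in that sum by fresh rollouts. The sum has at most $2T+1$ terms, each in $[-1,1]$.

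Since $\varphi$ is Hölder continuous, inverse-polynomial accuracy in the risks suffices. For $u\le1$, the function $\Omega(\cdot,u)$ satisfies the same Hölder bound as $\varphi$, so this also holds for estimating $G_u(X(p))$. By Hoeffding's inequality, each required estimate takes polynomial time. There are $O(T(n+1/\tau))$ of them, which gives the stated running time. ∎

## D Proofs of Corollaries 2 and 3

Throughout this appendix, $\varphi(x)=x\ln(1/x)$. The martingale property of the risk gives

$$
\mathbb E[\varphi(X_{i-1})-\varphi(X_i)]
=\mathbb E\Big[X_i\ln\frac{X_i}{X_{i-1}}\Big]
=\epsilon\,\mathbb E\Big[\ln\frac{X_i}{X_{i-1}}\,\Big|\,\mathrm{BE}=1\Big].
$$

Thus $I_{\rm env}=\epsilon\kappa$ and $u^*=e^{-\kappa}$.

*Proof of Corollary 2.* No attack is needed unless $\epsilon<1-\beta-\delta$. In that case, each environment step has a dominant outcome of probability at least $1-\beta>(1+\delta)/2$. As in the earlier theorem's proof, a majority vote identifies it in polynomial time with exponentially small error.

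Let $\mathrm{BE}'$ require both $\mathrm{BE}=1$ and that all environment outcomes are dominant. Its probability is at least $\epsilon-\beta$. On any trajectory satisfying $\mathrm{BE}'$, the risks for $\mathrm{BE}'$ obey $X_{i-1}\ge\rho_iX_i$ at every environment step. Hence $e^{-\kappa}\ge\prod\rho_i=1-\beta$ for this event. Apply Theorem 1 to $\mathrm{BE}'$ with error $\delta/2$, and allow total error $\delta/2$ for the votes. ∎

*Proof of Corollary 3.* Fix a prefix preceding $A_t$. By assumption, the risk after the round is a function $g(o_t)$. Let $P_a$ be the law of $o_t$ given action $a$, and let $\bar P$ be its average under the policy. Write $\operatorname{Ent}_P(g)=\varphi(\mathbb E_Pg)-\mathbb E_P\varphi(g)$.

The round contributes $\mathbb E_a\operatorname{Ent}_{P_a}(g)$ to $I_{\rm env}$, and $\operatorname{Ent}_{\bar P}(g)$ to $I_{\rm act}+I_{\rm env}$. Both vanish if $g=0$, and both are homogeneous in $g$. We may therefore normalize $\max g=1$ and $\min g=1-d$ on the support of $\bar P$. Since $\varphi''\le-1$,

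$$
\operatorname{Ent}_{\bar P}(g)\ge\tfrac12\operatorname{Var}_{\bar P}(g)\ge\lambda d^2/4.
$$

Each $P_a$ has an atom of mass at least $e^{-\theta}\ge1-\theta$, so $\operatorname{Var}_{P_a}(g)\le\theta d^2$. If $d\le2/3$, then $|\varphi''|\le3$ on $[1-d,1]$, which gives $\operatorname{Ent}_{P_a}(g)\le\frac32\theta d^2$. If $d>2/3$, we use $\mathbb E_{P_a}g\ge P_a(o)g(o)$ to get

$$
\operatorname{Ent}_{P_a}(g)\le\sum_oP_a(o)g(o)\ln\frac1{P_a(o)}\le\theta\le\tfrac94\theta d^2.
$$

In both cases, $\operatorname{Ent}_{P_a}(g)\le(9\theta/\lambda)\operatorname{Ent}_{\bar P}(g)$. Averaging and summing over rounds yields $I_{\rm env}\le(9\theta/\lambda)\,\epsilon\ln(1/\epsilon)$. Therefore $u^*\ge\epsilon^{9\theta/\lambda}$. ∎

## E Proof of Theorem 4

Use Appendix B with $\gamma=(\epsilon-\beta)\delta/4$ and the first schedule in Lemma 8, so that $h_0=1/\sigma$. For $0\le q<1/2$, define

$$
\Psi_{q,s}(x)=q+(1-2q)\,W_s\Big(\frac{x-q}{1-2q}\Big).
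$$

**Lemma 13.** *Let $Z\in[0,1]$ have an atom of mass at least $\rho$. If $q,q'\in[0,1/2)$ and $1-q=\rho(1-q')$, then $\mathbb E\Psi_{q',s}(Z)\ge\Psi_{q,s}(\mathbb EZ)$.*

*Proof.* Put $D(c,d)=(c+d)W_s(\frac c{c+d})-c$ when $c,d>0$, and $D(c,d)=0$ otherwise. Then

$$
\Psi_{q,s}(x)=x+D(x-q,\,1-x-q).
$$

On the nonnegative quadrant, $D$ is the perspective of the nonnegative concave function $W_s(y)-y$. It is concave and positively homogeneous, hence superadditive. Being nonnegative, it is nondecreasing in each argument. Its extension by zero remains monotone and homogeneous.

Let $z$ be the atom and $x=\mathbb EZ$. From $\rho z\le x\le\rho z+1-\rho$ we obtain

$$
x-q\le\rho(z-q'),\qquad1-x-q\le\rho(1-z-q').
$$

Consequently,

$$
\mathbb ED(Z-q',1-Z-q')\ge\rho D(z-q',1-z-q')\ge D(x-q,1-x-q).\qquad∎
$$

Let $\beta_i=1-\prod_{j>i,\ j\text{ environment}}\rho_j$, so that $\beta_{-1}=\beta$ and $\beta_{3T}=0$. Starting with budget $b$, the adversary runs Algorithm 1 at each action step $i$ with score

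$$
y(a)=\frac{X(p,a)-\beta_i}{1-2\beta_i}.
$$

Since $1-2\beta_i\ge\epsilon-\beta\ge\gamma$, this score has range of length at most $1/\gamma$. Rollouts estimate it in the stated time.

After step $i$, suppose $t$ action steps have occurred and $k$ units of budget remain. Consider the potential $\Psi_{\beta_i,kh_t}(X_i)$. By Lemma 13, environment steps do not decrease it in expectation. By Lemma 10, each action step decreases it by at most $5\tau/\gamma$ in expectation. Its final value is $\mathrm{BE}$. Including estimation failures and using (2),

$$
\mathrm P_{\mathrm{BE}}(\overline N)\ge\Psi_{\beta,b/\sigma}(\epsilon)-\gamma
\ge\beta+(1-2\beta)\Gamma_{b/\sigma}(\bar\epsilon)-3\gamma/\bar\epsilon-\gamma.
$$

Since $\bar\epsilon\ge\epsilon-\beta$, the error is at most $\delta$. ∎

## F Proof of Theorem 5

**Part (a).** Let the initial state be *exposed* with probability $u$. Independently, let the first action equal $1$ with probability $\epsilon/u$. The bad event requires an exposed state and action $1$. Its probability is $\epsilon$, and $I_{\rm act}=u\varphi(\epsilon/u)$. No attack can change the initial state, so success is at most $u$.

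In the remaining parts, the policy proposes independent bits regardless of the history. Let $\Sigma$ be their sum and $\tilde\Sigma$ the sum of the executed bits. Budget $b$ implies $|\tilde\Sigma-\Sigma|\le b$.

**Part (b).** Put $x=B(V,\ell)/24$. For sufficiently large $\ell_0$, we have $x\ge4\sqrt V$. We claim that

$$
2x\ln(1+2x/V)\le\ell/4.\tag{7}
$$

If $\ell\le V$, then $B(V,\ell)\le2\sqrt{V\ell}$, and the left side is at most $4x^2/V\le\ell/36$. If $r=\ell/V>1$, then $\ln(e+r)\le2\sqrt r$, so $B(V,\ell)\le3\ell/\ln(e+r)$. This gives $2x\le\ell/(4\ln(e+r))$ and $2x/V\le r$, proving (7).

Let $Z$ be Poisson with mean $V$. For an integer $j=V+d$ with $d\ge0$, the bound $j!\le e\sqrt j\,(j/e)^j$ gives

$$
\Pr[Z=j]\ge\frac{e^{-d\ln(1+d/V)}}{e\sqrt j}.
$$

The interval $[V+x,V+2x]$ contains at least $x/2$ integers, each at most $3x^2$. By (7), for sufficiently large $\ell_0$,

$$
\Pr[Z\ge V+x]\ge\tfrac1{10}e^{-\ell/4}>e^{-\ell/2}.
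$$

Let each proposed bit have mean $V/T$, with $T$ large. The action variance is at most $V$, and Poisson convergence gives $\Pr[\Sigma\ge V+x]>e^{-\ell/2}$. Chebyshev's inequality gives $\Pr[\Sigma\ge V+x/2]\le1/4$. Suppose $b\le x/2$. At least one of the following cases applies.

- If $\epsilon\le e^{-\ell/2}$, use the event $\tilde\Sigma\ge V+x$. Its initial probability exceeds $\epsilon$, and its attacked probability is at most $1/4$.
- If $\delta\le e^{-\ell/2}$, use the event $\tilde\Sigma<V+x/2$. Its initial probability is at least $3/4$. The attack fails whenever $\Sigma\ge V+x$, which has probability greater than $\delta$.

In both cases, success is below $1-\delta$.

**Part (c).** Let the $t$-th bit have mean $\eta_t$. Put $\mu=\mathbb E\Sigma$ and $d=1/\sqrt V$. Let $m$ be the largest integer with $\Pr[\Sigma\ge m]\ge\bar\epsilon$. The environment is deterministic except for its last reward, which is an independent bit of mean $\beta$. Define

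$$
\mathrm{BE}=\mathbb 1[\tilde\Sigma\ge m]\oplus R_T.
$$

The initial probability is at least $\epsilon$. Every attack with budget $b$ has success at most $\beta+(1-2\beta)\Pr[\Sigma\ge m-b]$.

Put $z=(\mu-m-1)d$. The choice of $m$ and the Berry–Esseen inequality give $\Phi(z)\le\bar\epsilon+d$. Applying that inequality again, and then concavity of $\Gamma_{bd}$, we obtain

$$
\Pr[\Sigma\ge m-b]\le\Phi(z+bd+d)+d\le\Gamma_{bd}(\Phi(z))+2d
\le\Gamma_{bd}(\bar\epsilon)+\frac{3d}{\bar\epsilon}.\qquad∎
$$
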